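\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}_K}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\RAgg}{RAgg}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Topology-Independent Robustness\\ of the Weighted Mean under Label Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized learning has to cope with agents whose labels are corrupted. Peng, Li, Vlaski and Ling proved that plain weighted averaging already does so. If a fraction $\delta$ of the agents have gradients disturbed by at most $A$, its learning error is $O(\delta^2A^2)$ on every connected network, while the bounds for robust aggregators involve the topology. We give short, self-contained proofs of this theorem and of the two theorems that complete the comparison. For the weighted mean, we regard a poisoned agent as a holder of the global cost with an inexact gradient, after which one decomposition controls both consensus and descent. For the lower bounds, we exhibit instances on which the regular agents never move. For robust aggregators, we track the diameter of the regular models. The resulting statements are slightly stronger than the original ones. In particular, the poisoned costs need not be smooth, and the worst-case limiting error of the weighted mean is exactly $\delta^2A^2$ on every connected network.
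\end{abstract}

\section{Introduction}

In decentralized learning, agents train a common model by alternating local gradient steps with exchanges between neighbors. Nobody inspects the local data, so an agent with poisoned labels can influence the whole network while following the protocol. The usual remedy is to replace the weighted mean of the received models by a robust aggregator.

Peng, Li, Vlaski and Ling \cite{peng2026} showed that this remedy is not always needed. Their main theorem says that \textbf{the learning error of the weighted mean is controlled by the fraction of poisoned agents and the size of their disturbances, whatever the topology}. They accompany it with an upper bound for robust aggregators and with lower bounds for both kinds of aggregator. We reprove all three theorems, keeping their numbering. Our contributions are the following.

\textbf{C1)} We prove the main theorem (Theorem~\ref{thm:mean}) from a single decomposition of the local gradients. The longest estimate in the original proof, which bounds the dispersion of these gradients around their own mean, is not needed. Neither is the smoothness of the poisoned costs.

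\textbf{C2)} We prove each lower bound (Theorem~\ref{thm:lower}) by checking that the initial point is a fixed point. This replaces the coupling of two instances, the integer feasibility problem used to build the network, and the ensuing case analysis.

\textbf{C3)} We obtain the bound for robust aggregators (Theorem~\ref{thm:robust}) from two inequalities between diameters. The condition $\rho<(1-\lambda)/4$ relaxes to $\rho<(1-\lambda)/2$.

\subsection{Related Works}

The model and the three theorems are due to \cite{peng2026}, whose proofs are the only earlier ones we know. The same authors had obtained the error $O(\delta^2A^2)$ and a lower bound for systems with a server \cite{peng2025}.

It is classical to treat the average of the local models as an inexact gradient iteration and to bound the disagreement separately \cite{yuan2016,lian2017,koloskova2020}. Like \cite{peng2026}, we keep this outline. Our Lemma~\ref{lem:descent} is the standard descent estimate for biased gradients; see, for example, \cite{ajalloeian2020}. Gaucher et al.\ \cite{gaucher2026} use inexact gradients systematically for Byzantine robustness with a server. Two other analyses are close in spirit but do not cover the present setting. The elementary treatment of Larsson and Michelusi \cite{larsson2025} requires strong convexity and symmetric weights. Xu et al.\ \cite{xu2026} allow biased gradients, but study momentum tracking with a bias bound common to all agents.

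For robust aggregators, the contraction property used below goes back to \cite{wu2023}. We take the Perron-weighted centroid from \cite{peng2026}, which follows \cite{sayed2014}. The contraction of diameters by stochastic matrices is due to Dobrushin \cite{dobrushin1956}, and diameters were used in Byzantine learning in \cite{elmhamdi2021}. Karimireddy et al.\ \cite{karimireddy2022} observed that robust rules can fail on heterogeneous data even without an attack. The same effect drives our lower bound for robust aggregators, whose labels follow the second of the two instances in \cite{peng2026}.

In summary, the tools are known, and our contribution is a shorter route through them. No result from these works is used without proof.

\subsection{A Motivating Example}

Let $x^0$ be the common initial model and $e_1$ the first coordinate vector. To a real label $t$ attach the cost
\begin{equation}\label{eq:loss}
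\ell(x;t)=\frac L2\|x-x^0\|^2+t\,\langle e_1,x-x^0\rangle .
\end{equation}
A gradient step of size $\gamma$ takes $x^0$ to $x^0-\gamma te_1$. Consider ten fully connected agents, one of them poisoned.

First give label $A/10$ to the regular agents and label $-9A/10$ to the poisoned one. The mean of the messages is $x^0$, so averaging never leaves $x^0$, where the average regular gradient has norm $A/10$. Next give label $c>0$ to one regular agent and label $0$ to everyone else. The trimmed mean discards the only message different from $x^0$. Again nothing moves, and the average regular gradient has norm $c/9$.

These two computations contain the idea of both lower bounds. The first also suggests how to approach the upper bound:
\begin{center}
\textit{\textbf{Can poisoning be treated, on any network, as a gradient error of average size $\delta A$?}}
\end{center}

\section{Problem Formulation}

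A set $\mathcal W$ of $W$ agents communicates over a connected undirected graph. The agents in $\mathcal R\subseteq\mathcal W$, of which there are $R\ge1$, are regular and hold costs $f_w$. The others are poisoned and hold costs $\tilde f_w$. The problem to be solved is
\begin{equation}
\min_{x\in\R^D} f(x)\triangleq\frac1R\sum_{w\in\mathcal R}f_w(x).
\end{equation}
Let $\bar{\mathcal N}_w$ consist of $w$ and its neighbors, and let $P_w$ be the number of poisoned agents in $\bar{\mathcal N}_w$. The global and local contamination rates are
\[
\delta\triangleq1-\frac RW,\qquad \delta_{\max}\triangleq\max_{w\in\mathcal R}\frac{P_w}{|\bar{\mathcal N}_w|}.
\]

Every agent starts from $x_w^0=x^0$. At iteration $k=0,\dots,K-1$, agent $w$ evaluates the gradient $g_w^k$ of its own cost at $x_w^k$ and sends $y_w^k=x_w^k-\gamma g_w^k$ to its neighbors. It then applies either a robust aggregator,
\begin{equation}\label{eq:ragg}
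x_w^{k+1}=\RAgg(\{y_v^k:v\in\bar{\mathcal N}_w\}),
\end{equation}
whose parameters may depend on $w$, or the weighted mean,
\begin{equation}\label{eq:mean}
x_w^{k+1}=\sum_{v\in\bar{\mathcal N}_w}E_{wv}y_v^k .
\end{equation}
Here $E$ is doubly stochastic, not necessarily symmetric, and $E_{wv}>0$ exactly when $v\in\bar{\mathcal N}_w$.

Put $J=\frac1W\bm1\bm1^\top$ and let $\lambda'=\|E-J\|$ be the spectral norm. The matrix $E^\top E$ is positive semidefinite, stochastic and irreducible, so its largest eigenvalue $1$ is simple. Hence $\lambda'^2=\|E^\top E-J\|<1$.

\section{Convergence Analysis}

We work under the following assumptions, each required for all $x,y\in\R^D$.

\begin{assumption}[\textbf{Lower boundedness}]\label{as:1}
$f(x)\ge f^*$.
\end{assumption}
\begin{assumption}[\textbf{Lipschitz continuous gradients}]\label{as:2}
$\|\nabla f_w(x)-\nabla f_w(y)\|\le L\|x-y\|$ for $w\in\mathcal R$.
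\end{assumption}
\begin{assumption}[\textbf{Bounded heterogeneity}]\label{as:3}
$\|\nabla f_w(x)-\nabla f(x)\|\le\xi$ for $w\in\mathcal R$.
\end{assumption}
\begin{assumption}[\textbf{Bounded disturbances}]\label{as:4}
$\|\nabla\tilde f_w(x)-\nabla f(x)\|\le A$ for $w\in\mathcal W\setminus\mathcal R$.
\end{assumption}

These are the assumptions of \cite{peng2026}, except that Assumption~\ref{as:2} is imposed there on the poisoned costs too. Note that $\nabla f$ is also $L$-Lipschitz. We write
\[
\bar x^k\triangleq\frac1R\sum_{w\in\mathcal R}x_w^k,\qquad
\Delta\triangleq f(x^0)-f^*,\qquad
\Err\triangleq\frac1K\sum_{k=0}^{K-1}\|\nabla f(\bar x^k)\|^2 .
\]

\subsection{Main Results}

We begin with robust aggregators, which serve as the point of comparison.

\begin{definition}[\textbf{$(\rho,M)$-robust aggregator} \cite{peng2026,wu2023}]\label{def:robust}
Let $\rho\ge0$, and let $M\in\R^{R\times R}$ be row-stochastic with $M_{wv}=0$ for $v\notin\bar{\mathcal N}_w$. An aggregator is $(\rho,M)$-robust if, for every $w\in\mathcal R$ and all inputs,
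\[
\|\RAgg(\{y_v:v\in\bar{\mathcal N}_w\})-\bar y_w\|\le\rho\max_{v\in\bar{\mathcal N}_w\cap\mathcal R}\|y_v-\bar y_w\|,
\qquad\text{where }\bar y_w=\sum_{v\in\mathcal R}M_{wv}y_v .
\]
\end{definition}

Let $p$ be the Perron vector of $M$, a probability vector with $p^\top M=p^\top$. Set
\[
\lambda\triangleq\max_{w\in\mathcal R}\sum_{v\in\mathcal R}|M_{wv}-p_v|,\qquad
\beta\triangleq\sum_{v\in\mathcal R}\Big|p_v-\frac1R\Big| .
\]

\begin{theorem}\label{thm:robust}
Run \eqref{eq:ragg} with a $(\rho,M)$-robust aggregator under Assumptions~\ref{as:1}--\ref{as:3}. Suppose that $q\triangleq\lambda+2\rho<1$, $\gamma=1/\sqrt K$ and $K\ge\max\{4q^2L^2/(1-q)^2,L^2\}$. Put $\varepsilon=4q\xi/((1-q)\sqrt K)$. Then $\max_{w\in\mathcal R}\|x_w^k-\bar x^k\|^2\le\varepsilon^2$ for $0\le k\le K$, and
\begin{equation}\label{eq:robustbound}
\sqrt{\Err}\le\Big(\frac{2\Delta}{\sqrt K}\Big)^{1/2}+2L\varepsilon+\Big(\beta+\frac{4\rho}{1-q}\Big)\xi .
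\end{equation}
\end{theorem}

Since $q\le\lambda+4\rho$, the hypotheses of \cite[Theorem 1]{peng2026} imply ours. Squaring \eqref{eq:robustbound} recovers its conclusion, including the non-vanishing term $O((\rho^2/(1-\lambda-4\rho)^2+\beta^2)\xi^2)$. The network enters this term through $\rho$, $\lambda$ and $\beta$. The main theorem has no such dependence.

\begin{theorem}\label{thm:mean}
Run \eqref{eq:mean} under Assumptions~\ref{as:1}--\ref{as:4}, with $\gamma=1/\sqrt K$ and $K\ge\max\{4\lambda'^2L^2/(1-\lambda')^2,L^2\}$. Put
\[
\sigma^2=(1-\delta)\xi^2+\delta A^2,\qquad \varepsilon'=\frac{2\lambda'\sigma}{(1-\lambda')\sqrt K}.
\]
Then, for $0\le k\le K$,
\begin{equation}\label{eq:consensus}
\max_{w\in\mathcal R}\|x_w^k-\bar x^k\|^2\le W\varepsilon'^2=\frac{4W\lambda'^2\sigma^2}{K(1-\lambda')^2},
\end{equation}
and
\begin{equation}\label{eq:meanbound}
\sqrt{\Err}\le\Big(\frac{2\Delta}{\sqrt K}\Big)^{1/2}+2L\sqrt{\frac WR}\,\varepsilon'+\delta A .
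\end{equation}
\end{theorem}

By $(a+b+c)^2\le2a^2+4b^2+4c^2$, the bound \eqref{eq:meanbound} gives
\begin{equation}\label{eq:squared}
\Err\le\frac{4\Delta}{\sqrt K}+\frac{64W}{R}\cdot\frac{L^2\lambda'^2\sigma^2}{K(1-\lambda')^2}+4\delta^2A^2 .
\end{equation}

\begin{remark}
Theorem~\ref{thm:mean} contains \cite[Theorem 2]{peng2026}, including the factors hidden in its $O(\cdot)$ notation. The proof there yields \eqref{eq:consensus} with $48W(1+W/R)$ in place of $4W$, and \eqref{eq:squared} with $144$ in place of $64$. In both, $\sigma^2$ is replaced by $\delta^2A^2+\max\{\xi^2,A^2\}\ge\sigma^2$, and the threshold on $K$ has $24$ in place of $4$. (The statement there omits the square on the gradient norm, which appears in its proof.)
\end{remark}

\subsection{Lower Bounds of Learning Errors}

As in the lower-bound proof of \cite{peng2026}, the output of a robust aggregator is now understood not to depend on the order of its inputs.

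\begin{definition}[\textbf{Majority-dominant aggregator} \cite{peng2026}]\label{def:majority}
An aggregator is majority-dominant if, at every agent $w\in\mathcal W$ with $P_w<|\bar{\mathcal N}_w|/2$, it returns $z$ whenever all inputs from regular agents equal $z$.
\end{definition}

\begin{theorem}\label{thm:lower}
Fix $x^0$, $L>0$, $A,\xi\ge0$, the sizes $R\le W$, and any step sizes.

(a) Let $m\ge1$ be an integer with $m=W-R<R$ or $m<\min\{W-R,R-1\}$. There are a connected network with $\delta_{\max}=m/(R+m)$ and $L$-smooth costs satisfying Assumptions~\ref{as:1}--\ref{as:4} on which every majority-dominant aggregator gives
\[
\|\nabla f(\bar x^k)\|=\frac{\delta_{\max}}{1-\delta_{\max}}\min\{A,\xi\}\qquad\text{for all }k.
\]

(b) On the complete network with $E=J$, there are $L$-smooth costs satisfying Assumptions~\ref{as:1}--\ref{as:4} on which the weighted mean gives $\|\nabla f(\bar x^k)\|=\delta A$ for all $k$.
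\end{theorem}

Squaring and averaging over $k$ gives the bounds $\Omega(\delta_{\max}^2\min\{A^2,\xi^2\})$ and $\Omega(\delta^2\min\{A^2,\xi^2\})$ of \cite[Theorem 3]{peng2026}, both with constant $1$.

Part (a) covers all the sizes treated there. The choice $m=1$ is allowed whenever $W>R\ge3$ or $(R,W)=(2,3)$, and for $W=R$ the claimed bound is zero. For the remaining sizes, no network gives every agent a strict majority of regular inputs, which \cite{peng2026} requires for the aggregator to exist.

\begin{remark}\label{rem:exact}
On any connected network and for any $E$, the costs of part (b) give $\Err\to\delta^2A^2$ when $\gamma=1/\sqrt K$ and $K\to\infty$; see Appendix~\ref{app:lower}. By \eqref{eq:meanbound}, no costs do worse in the limit. Thus the worst-case limiting error itself, and not only a bound on it, is independent of the topology.
\end{remark}

\section{Conclusion}

The robustness of the weighted mean follows from one comparison of the local gradients with the global gradient. The mean of the differences sets the learning error, and the mixing matrix preserves means. Their size sets the disagreement, which vanishes with the step size. The lower bounds need only instances that stay at their initial point. Our analysis, like that of \cite{peng2026}, concerns full gradients, and we leave the stochastic case open.

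\appendices

\section{Proof of Theorem \ref{thm:mean}}

We first record the descent estimate for inexact gradients.

\begin{lemma}\label{lem:descent}
Let $\gamma L\le1$, $z^0=x^0$ and $z^{k+1}=z^k-\gamma h^k$. If $\|h^k-\nabla f(z^k)\|\le\alpha$ and $\|\bar x^k-z^k\|\le r$ for all $k<K$, then
$\sqrt{\Err}\le\sqrt{2\Delta/(\gamma K)}+\alpha+Lr$.
\end{lemma}

\begin{proof}
Since $\nabla f$ is $L$-Lipschitz and $\gamma L\le1$,
\[
\frac2\gamma\big(f(z^k)-f(z^{k+1})\big)\ge2\langle\nabla f(z^k),h^k\rangle-\|h^k\|^2=\|\nabla f(z^k)\|^2-\|h^k-\nabla f(z^k)\|^2 .
\]
Summing gives $\frac1K\sum_{k<K}\|\nabla f(z^k)\|^2\le2\Delta/(\gamma K)+\alpha^2$. Now use $\|\nabla f(\bar x^k)\|\le\|\nabla f(z^k)\|+Lr$ and the triangle inequality in $\R^K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
For $V\in\R^{W\times D}$, let $\avg V$ be its mean row and let $|V|=\|V\|_F/\sqrt W$, so that $\|\avg V\|\le|V|$. Let $z^k$ be the mean of all $W$ models. Let $X^k$ have rows $x_w^k-z^k$, and let $U^k$ have rows $g_w^k-\nabla f(z^k)$. The matrix $E$ preserves the mean row, and $(I-J)E=E-J$ annihilates matrices with identical rows. Therefore \eqref{eq:mean} reads
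\begin{equation}\label{eq:dynamics}
z^{k+1}=z^k-\gamma\big(\nabla f(z^k)+\avg U^k\big),\qquad X^{k+1}=(E-J)(X^k-\gamma U^k).
\end{equation}

Define $f_w\triangleq f$ for every poisoned agent $w$. Then $g_w^k=\nabla f_w(x_w^k)+a_w^k$, where $a_w^k=0$ for regular agents and $\|a_w^k\|\le A$ for poisoned ones. Row $w$ of $U^k$ is
\[
\big[\nabla f_w(x_w^k)-\nabla f_w(z^k)\big]+\big[\nabla f_w(z^k)-\nabla f(z^k)+a_w^k\big].
\]
The first bracket has norm at most $L\|x_w^k-z^k\|$. For the regular agents, the second brackets have norm at most $\xi$ and sum to zero. For the $\delta W$ poisoned agents, they equal $a_w^k$. Hence
\begin{equation}\label{eq:key}
|U^k|\le L|X^k|+\sigma,\qquad\|\avg U^k\|\le L|X^k|+\delta A .
\end{equation}

Let $s=\max_{0\le k\le K}|X^k|$. We have $X^0=0$, and the condition on $K$ gives $\lambda'\gamma L\le(1-\lambda')/2$. So \eqref{eq:dynamics} and \eqref{eq:key} yield
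\[
s\le\lambda'(s+\gamma Ls+\gamma\sigma)\le\frac{1+\lambda'}2\,s+\lambda'\gamma\sigma ,
\]
that is, $s\le\varepsilon'$. Since $\bar x^k$ is the mean of the regular models,
\begin{equation}\label{eq:variance}
\sum_{w\in\mathcal R}\|x_w^k-\bar x^k\|^2+R\|\bar x^k-z^k\|^2=\sum_{w\in\mathcal R}\|x_w^k-z^k\|^2\le W\varepsilon'^2 .
\end{equation}
This proves \eqref{eq:consensus}. By \eqref{eq:dynamics}--\eqref{eq:variance}, Lemma~\ref{lem:descent} applies with $\alpha=L\varepsilon'+\delta A$ and $r=\sqrt{W/R}\,\varepsilon'\ge\varepsilon'$, which proves \eqref{eq:meanbound}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Give each agent $w$ the cost $\ell(\cdot\,;t_w)$ from \eqref{eq:loss}, and let $\bar t$ be the mean of the regular labels. All these costs are $L$-smooth, and $f=\ell(\cdot\,;\bar t)$ is bounded below with $\|\nabla f(x^0)\|=|\bar t|$. At every point, the gradient of agent $w$ differs from $\nabla f$ by $(t_w-\bar t)e_1$.

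(a) Form a clique on the $R$ regular agents and $m$ poisoned agents. Arrange the other poisoned agents, if any, in a path, and join one end of it to a poisoned member of the clique. Then $\delta_{\max}=m/(R+m)$. Each clique member $w$ has $R$ regular inputs. It has $P_w=m+1$ if it is joined to the path and $P_w=m$ otherwise, so $P_w<R$ by the choice of $m$.

Give label $c=\min\{A,\xi\}$ to $m$ regular agents and label $0$ to all other agents. Then $|t_w-\bar t|\le c$ for every $w$, so Assumptions~\ref{as:3} and~\ref{as:4} hold.

Suppose all clique members are at $x^0$. An input of a clique member $w$ can differ from $x^0$ only if it comes from one of the $m$ chosen regular agents or from the path. So at most $P_w$ of its inputs differ from $x^0$. Reorder the inputs so that these occupy poisoned positions. The output is unchanged, and by Definition~\ref{def:majority} it is $x^0$. Thus the clique stays at $x^0$ forever, whatever the agents on the path compute, and
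\[
\|\nabla f(\bar x^k)\|=\bar t=\frac mR\,c=\frac{\delta_{\max}}{1-\delta_{\max}}\,c .
\]

(b) Give label $\delta A$ to the regular agents and label $-(1-\delta)A$ to the poisoned agents. Then $|t_w-\bar t|$ is $0$ for the former and $A$ for the latter, so Assumptions~\ref{as:3} and~\ref{as:4} hold. The $W$ labels sum to zero. With $E=J$, all agents therefore stay at $x^0$, and $\|\nabla f(\bar x^k)\|=\bar t=\delta A$.
\end{proof}

To verify Remark~\ref{rem:exact}, keep the labels of part (b) and let $E$ be arbitrary. The mean of all models satisfies $z^{k+1}-x^0=(1-\gamma L)(z^k-x^0)$, so $z^k=x^0$. For $K$ as in Theorem~\ref{thm:mean}, \eqref{eq:variance} gives
\[
\|\nabla f(\bar x^k)-\delta Ae_1\|=L\|\bar x^k-z^k\|\le L\sqrt{W/R}\,\varepsilon'\qquad(0\le k\le K),
\]
and the right-hand side tends to zero as $K\to\infty$.

\section{Proof of Theorem \ref{thm:robust}}

\begin{proof}
All agent indices range over $\mathcal R$. Let $d_k$ and $s_k$ be the diameters of $\{x_w^k\}$ and $\{y_w^k\}$, and recall that a set and its convex hull have the same diameter. By Definition~\ref{def:robust},
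\[
x_w^{k+1}=\bar y_w^k+\eta_w^k,\qquad\|\eta_w^k\|\le\rho s_k .
\]
Each row of $M$ is within $\lambda$ of $p$ in the $\ell_1$ norm. The difference of two rows therefore has sum zero and $\ell_1$ norm $2\theta$ for some $\theta\le\lambda$. Splitting it into positive and negative parts writes it as $\theta$ times a difference of probability vectors, so $\|\bar y_v^k-\bar y_w^k\|\le\lambda s_k$. Also, $y_w^k$ is within $\gamma\xi$ of the image of $x_w^k$ under the $(1+\gamma L)$-Lipschitz map $x\mapsto x-\gamma\nabla f(x)$. These two observations give
\[
d_{k+1}\le qs_k,\qquad s_k\le(1+\gamma L)d_k+2\gamma\xi .
\]
Let $s=\max_{k<K}s_k$. Since $d_0=0$ and $q\gamma L\le(1-q)/2$, we obtain $s\le\frac{1+q}2s+2\gamma\xi$. Hence $s\le4\gamma\xi/(1-q)$ and $d_k\le qs\le\varepsilon$ for $k\le K$. This proves the consensus bound.

Now let $z^k=\sum_wp_wx_w^k$, which is within $\varepsilon$ of every $x_w^k$ and of $\bar x^k$. From $p^\top M=p^\top$ we get $z^{k+1}=z^k-\gamma h^k$ with $h^k=\sum_wp_w(\nabla f_w(x_w^k)-\eta_w^k/\gamma)$. Moreover,
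\begin{align*}
h^k-\nabla f(z^k)={}&\sum_wp_w\big(\nabla f_w(x_w^k)-\nabla f_w(z^k)\big)\\
&+\sum_w\Big(p_w-\frac1R\Big)\big(\nabla f_w(z^k)-\nabla f(z^k)\big)-\frac1\gamma\sum_wp_w\eta_w^k .
\end{align*}
The three terms have norms at most $L\varepsilon$, $\beta\xi$ and $4\rho\xi/(1-q)$. Lemma~\ref{lem:descent}, with $\alpha$ equal to the sum of these bounds and $r=\varepsilon$, gives \eqref{eq:robustbound}.
\end{proof}

\end{document}
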